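# Plug-and-Play Reconstruction at the Optimal Compression Ratio with Axially Coupled Binary Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many axial slices can be multiplexed into one exposure of a compressive light-sheet microscope and still be recovered with a denoiser. We construct binary masks and a plug-and-play algorithm, neither of which is tailored to the image prior. For every stationary prior and all large compression ratios, the reconstruction error is bounded by a one-dimensional variational formula in the error curve of a posterior-mean denoiser. For independent slices, or independent slabs of slices, the construction attains the optimal compression ratio. If any masks and any decoder reach an error of the order of the noise variance at some ratio, then so does the construction at any fixed fraction below one of that ratio. For random codebook priors it reaches the exact capacity $\frac12\log(1+\mathrm{SNR})$ nats per detector pixel. With the usual independent Bernoulli masks, every denoiser-based algorithm needs exponentially many finite-precision calls to exceed one nat per pixel.

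## 1. Introduction

A beating heart changes shape faster than a camera can record it plane by plane. Compressive sensing light-sheet microscopy (CS-LSM) therefore multiplies $R$ axial slices by binary micromirror patterns and adds them in one exposure. The volume rate grows with the compression ratio $R$, so a basic design question is how large $R$ can be.

Jia et al. [1] reconstruct such data by a plug-and-play (PnP) method [2], in which a slice denoiser supplies the prior. They prove subsequential convergence to stationary points for weakly convex regularizers, and they examine the effects of the denoiser and of $R$ experimentally. Stationarity does not say whether the output is close to the specimen. It also leaves open whether the loss of quality at large $R$ is caused by the measurement principle, the random masks, or the reliance on a denoiser.

The same forward model underlies snapshot compressive imaging [3]. Jalali and Yuan [4] asked for the largest recoverable number of frames. For Gaussian masks and signals compressible at rate $\mathsf r$ per voxel with distortion $D_0$, they obtained the error $D_0+O(\sqrt{R\mathsf r})$ by exhaustive search, together with iterative guarantees under stronger conditions. This bound is informative only when $R\mathsf r$, the information per detector pixel, is below a constant. Zhao and Jalali [5] asked how binary masks should be designed. They analyzed Bernoulli and Markov masks, and their bounds favor independent entries. These results are sufficient conditions and do not identify the optimal ratio.

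More is known for dense sensing matrices. For signals with independent entries, stable recovery is governed by the information dimension [6], and spatially coupled Gaussian matrices attain this limit efficiently [7, 8]. Message passing with Gaussian matrices also accommodates nonseparable denoisers [9, 10]. For general priors, posterior sampling is optimal up to a logarithmic factor in the number of measurements [11], but it can be intractable even when denoising is easy [12]. These analyses do not cover CS-LSM, where a measurement sees only one pixel of each slice, with weight zero or one.

We show that this restricted camera can be decoded at its optimal ratio with denoiser calls alone. Each detector pixel is opened to slices from one short axial window. The windows are truncated at the ends of the stack, where reconstruction is therefore easier, and accurate estimates propagate inward. This is the spatial coupling principle of coding theory [13]. The closest constructions are the sparse multiuser systems of [14, 15], and our analysis of the scalar recursion adapts the potential method of [16]. The new difficulty is that each unknown is an entire image with an arbitrary law, observed on few pixels through spatially correlated interference. We treat it by an error recursion whose accuracy is independent of the prior and of the number of pixels.

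Our results are the following.

- We bound the reconstruction error for every stationary prior and every posterior-mean denoiser of a stationary model, allowing model mismatch and finite-range axial dependence (Theorem 3.5).
- For independent slabs and a matched denoiser, the construction attains the optimal ratio for noise-limited recovery among all real-valued masks and all decoders (Theorem 3.7).
- For random codebook priors, we determine the exact threshold at every noise level. Independent Bernoulli masks lose an unbounded factor in $R$ for denoiser-based algorithms (Theorem 4.3).

The guarantees for our construction require large $R$. Remark 3.9 discusses this and the other restrictions.

Section 2 describes the masks and the algorithm. Section 3 proves the error bound and its optimality. Section 4 examines the roles of the compression ratio and the masks, and Section 5 lists open questions.

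## 2. Proposed Approach

### 2.1. Forward model and notation

All exposures use the same masks and are decoded separately, so we consider one exposure. Its $p$ pixels form a periodic rectangular grid. The $R$ slices are divided into $R/B$ *slabs* of $B$ consecutive slices, where $B$ divides $R$. The choice $B=1$ gives a slice-based method, while $B>1$ lets the denoiser use axial correlations.

Let $\boldsymbol v_r\in[0,1]^{B\times p}$ be slab $r$ and $\boldsymbol v_r(i)\in[0,1]^B$ its column at pixel $i$. With mask columns $\boldsymbol\phi_r(i)$, the measurement is

$$
b(i)=\sum_{r=1}^{R/B}\big\langle \boldsymbol\phi_r(i),\,\boldsymbol v_r(i)+\sigma\boldsymbol\eta_r(i)\big\rangle ,
\tag{2.1}
$$

where the $\boldsymbol\eta_r(i)$ are independent standard Gaussian vectors and $\sigma>0$. The volume, masks and noise are mutually independent. This is the model of [1] with noise variance proportional to the number of open mirrors, as for photon noise at a fixed mean brightness.

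For a probability law $\nu$ on $[0,1]^{B\times p}$, the posterior-mean denoiser at noise variance $1/s$ is

$$
\mathcal K_s(\boldsymbol y)=\frac{\int \boldsymbol x\,e^{-s\|\boldsymbol y-\boldsymbol x\|^2/2}\,\nu(d\boldsymbol x)}{\int e^{-s\|\boldsymbol y-\boldsymbol x\|^2/2}\,\nu(d\boldsymbol x)} .
\tag{2.2}
$$

Norms are Euclidean and logarithms are natural. We measure performance by $\mathrm{MSE}=\mathbb E\|\hat{\boldsymbol v}-\boldsymbol v\|^2/(Rp)$, where the expectation covers all randomness.

### 2.2. Axially coupled masks

Given a tolerance $\varepsilon\in(0,1)$, set

$$
\kappa=1+\sigma^{-2},\qquad w=\lceil 3\kappa^2/\varepsilon\rceil,\qquad L=w^2,\qquad T=w^3 .
$$

Let $W$ be a large integer, to be chosen in Theorem 3.5, and put $q=W^{-1/2}$.

We first form a bipartite base graph. It has $W$ *slab vertices* at each position $n=1,\dots,L$ and one *group vertex* at each position $a=1,\dots,L+w-1$. A slab vertex and a group vertex are adjacent when $n\le a\le n+w-1$. Every finite connected graph has finite covers of arbitrarily large girth, a standard consequence of the residual finiteness of free groups. Fix a $\Lambda$-fold cover of girth greater than $4T$. Its vertices inherit their positions from the base graph.

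Let $\ell$ bound the range of axial dependence, as in Assumption 3.1 below, and suppose that

$$
R\ge R_0:=B\Lambda LW\max\{W,\ell\}.
$$

Take $J=\lfloor R/(B\Lambda LW)\rfloor\ge\max\{W,\ell\}$ disjoint copies of the cover. Assign slab $r\le J\Lambda LW$ to copy $r\bmod J$, filling the slab vertices in order of position. The remaining slabs form a fraction at most $1/W$ of the volume. They are blocked and estimated by zero.

Write $\partial r$ and $\partial c$ for the neighbors of a slab $r$ and a group $c$. The total number of groups is $G=J\Lambda(L+w-1)$, and

$$
1-\frac1w\le\frac{R}{BWG}\le2 .
\tag{2.3}
$$

Each pixel independently chooses a uniformly random group. Let $P_c$ be the set of pixels choosing $c$. For $i\in P_c$, the entries of $\boldsymbol\phi_r(i)$ are independent Bernoulli$(q)$ variables if $r\in\partial c$, and are zero otherwise.

### 2.3. Plug-and-play reconstruction

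The algorithm marks each pixel as a *pilot* independently with probability $q$. Pilots serve only to estimate the current interference level, so the denoising strength needs no tuning.

For every edge $(r,c)$ we maintain an estimate $\boldsymbol u^k_{r\to c}$ of slab $r$ that does not use group $c$. The data step forms the residual

$$
\rho_{c\to r}(i)=b(i)-\sum_{r'\in\partial c\setminus r}\langle\boldsymbol\phi_{r'}(i),\boldsymbol u^k_{r'\to c}(i)\rangle,\qquad i\in P_c .
$$

Let $\hat\beta$ and $\hat V$ be its empirical mean and variance over the pilots in $P_c$. If these are undefined or $\hat V=0$, use $(\hat\beta,\hat V)=(0,1)$. Define

$$
\boldsymbol h_{c\to r}(i)=\frac{(\boldsymbol\phi_r(i)-q\mathbf 1)(\rho_{c\to r}(i)-\hat\beta)}{\hat V},
\qquad s_{c\to r}=\frac{q(1-q)}{G\hat V},
\tag{2.4}
$$

where the first formula applies to nonpilot pixels of $P_c$, and $\boldsymbol h_{c\to r}(i)=0$ elsewhere.

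For the denoising step, let $\boldsymbol h=\sum_{c'\in\partial r\setminus c}\boldsymbol h_{c'\to r}$ and $s=\sum_{c'\in\partial r\setminus c}s_{c'\to r}$. Draw $t$ uniformly from $[(1-1/w)s,s]$ and a fresh standard Gaussian array $\boldsymbol z$, and set

$$
\boldsymbol u^{k+1}_{r\to c}=\mathcal K_t\Big(\boldsymbol h/s+\sqrt{1/t-1/s}\;\boldsymbol z\Big).
\tag{2.5}
$$

> **Algorithm 2.1. Reconstruction from axially coupled masks**
>
> 1. Draw the pilots and set $\boldsymbol u^0_{r\to c}=0$ on every edge.
> 2. For $k=0,\dots,T-1$, compute (2.4) on every edge, and then (2.5) on every edge.
> 3. Return $\hat{\boldsymbol v}_r=\boldsymbol u^T_{r\to c}$ for one fixed $c\in\partial r$.

The algorithm makes $w^4$ denoiser calls per slab, whatever the values of $p$ and $R$ and whatever the prior.

## 3. Recovery Analysis

We first show that a denoiser responds to sparse independent noise as it does to Gaussian noise (Lemma 3.3). This gives a recursion for the errors (Lemma 3.4), which we solve in Theorem 3.5. An information bound for arbitrary masks then yields optimality. Table 1 collects the notation.

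| Notation | Meaning |
|---|---|
| $r,\ c,\ i$ | Slab, group and pixel indices |
| $n,\ a$ | Positions of slabs and groups |
| $w,\ L,\ T$ | Window width, chain length and iteration count |
| $G,\ q$ | Number of groups and mirror opening probability |
| $M(s)$ | Bound on the denoising error at noise variance $1/s$ |
| $E^k_{r\to c}$ | Mean squared error per voxel of $\boldsymbol u^k_{r\to c}$ |

*Table 1. Notation for the recovery analysis.*

A law on slabs is *stationary* if it is invariant under cyclic lateral shifts.

**Assumption 3.1.** Every slab has the same stationary law $\mu$ on $[0,1]^{B\times p}$. Slabs whose indices differ pairwise by at least $\ell$ are mutually independent.

Define the Gaussian denoising errors

$$
m(s;\boldsymbol x)=\frac{\mathbb E\|\mathcal K_s(\boldsymbol x+\boldsymbol z/\sqrt s)-\boldsymbol x\|^2}{Bp}\in[0,1],
\qquad m(s)=\int m(s;\boldsymbol x)\,\mu(d\boldsymbol x).
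$$

**Assumption 3.2.** The law $\nu$ in (2.2) is stationary, and $M:(0,\infty)\to[0,1]$ is a nonincreasing function with $m\le M$.

The *matched case* is $\nu=\mu$ and $M=m$. For $D\ge0$, put

$$
H(D)=\frac12\int_0^\infty(M(s)-D)_+\,ds,\qquad
U(D)=R\,H(D)+\frac12\log\Big(1+\frac D{\sigma^2}\Big).
\tag{3.1}
$$

The function $U$ may take the value $+\infty$. It is lower semicontinuous by Fatou's lemma, and it is finite and increases to infinity on $[1,\infty)$. It therefore has a minimizer in $[0,1]$, and we may define

$$
D_\varepsilon(R)=\max\{D\ge0:\ U(D)\le\min U+\varepsilon\}.
$$

The first lemma combines Lindeberg's replacement method [17] with the differentiation underlying the I-MMSE identity and its mismatched version [18, 19]. Let $\bar m(s;\boldsymbol x)$ be the average of $m(t;\boldsymbol x)$ over $t\in[(1-1/w)s,s]$.

**Lemma 3.3.** *Fix $\boldsymbol x\in[0,1]^{B\times p}$ and $0<s\le1$. Let $\boldsymbol\xi$ have independent columns with finite third moments, and set*

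$$
\Delta=\sqrt s+\frac1{sp}\sum_i\Big(\|\mathbb E\boldsymbol\xi(i)\|+\|\mathbb E\boldsymbol\xi(i)\boldsymbol\xi(i)^\top-sI\|+\mathbb E\|\boldsymbol\xi(i)\|^3\Big).
$$

*Let $\boldsymbol y_t=\boldsymbol x+\boldsymbol\xi/s+\sqrt{1/t-1/s}\,\boldsymbol z$, with $t$ and $\boldsymbol z$ drawn as in (2.5). Then*

$$
\Big|\frac{\mathbb E\|\mathcal K_t(\boldsymbol y_t)-\boldsymbol x\|^2}{Bp}-\bar m(s;\boldsymbol x)\Big|\le c_B\,w\Delta ,
$$

*where $c_B$ depends only on $B$.*

*Proof.* Constants in this proof depend only on $B$. For fixed $t\le s$, define

$$
\Psi_t(\boldsymbol\zeta)=\log\int e^{\langle\boldsymbol\zeta,\boldsymbol x'-\boldsymbol x\rangle-t\|\boldsymbol x'-\boldsymbol x\|^2/2}\,\nu(d\boldsymbol x'),
\qquad
\boldsymbol\zeta_t=\frac ts\boldsymbol\xi+\sqrt{t-t^2/s}\;\boldsymbol z .
$$

Since $\boldsymbol\zeta_t=t(\boldsymbol y_t-\boldsymbol x)$, we have $\nabla\Psi_t(\boldsymbol\zeta_t)=\mathcal K_t(\boldsymbol y_t)-\boldsymbol x$. Partial derivatives of $\Psi_t$ in $\boldsymbol\zeta$ of orders one to three are joint cumulants of variables in $[-1,1]$. They are therefore bounded by an absolute constant. Also,

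$$
\partial_t\Psi_t=-\tfrac12\big(\operatorname{tr}\nabla^2\Psi_t+\|\nabla\Psi_t\|^2\big).
$$

Let $F(t)=\mathbb E\Psi_t(\boldsymbol\zeta_t)$. For $t<s$, Gaussian integration by parts in $\boldsymbol z$ gives

$$
F'(t)=-\frac12\mathbb E\|\nabla\Psi_t(\boldsymbol\zeta_t)\|^2
+\frac1s\,\mathbb E\Big[\langle\boldsymbol\xi,\nabla\Psi_t(\boldsymbol\zeta_t)\rangle-t\operatorname{tr}\nabla^2\Psi_t(\boldsymbol\zeta_t)\Big].
\tag{3.2}
$$

Let $\nabla_i$ denote differentiation in column $i$. Let $A_i$ be the expectation of $\nabla_i^2\Psi_t(\boldsymbol\zeta_t)$ when $\boldsymbol\xi(i)$ is set to zero. Taylor expansion in $\boldsymbol\xi(i)$ and independence yield

$$
\begin{aligned}
\mathbb E\langle\boldsymbol\xi(i),\nabla_i\Psi_t\rangle
&=\tfrac ts\operatorname{tr}\big(A_i\,\mathbb E\boldsymbol\xi(i)\boldsymbol\xi(i)^\top\big)+O\big(\|\mathbb E\boldsymbol\xi(i)\|+\mathbb E\|\boldsymbol\xi(i)\|^3\big),\\
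t\,\mathbb E\operatorname{tr}\nabla_i^2\Psi_t
&=t\operatorname{tr}A_i+O\big(s\,\mathbb E\|\boldsymbol\xi(i)\|\big).
\end{aligned}
$$

Since $su\le s^{3/2}+u^3$ for $u\ge0$, the last term of (3.2) is $O(p\Delta)$.

Let $F_0$ be the function $F$ for $\boldsymbol\xi\sim N(0,sI)$. In that case the last term of (3.2) vanishes, so $F_0'(t)=-\frac12Bp\,m(t;\boldsymbol x)$. Replace the columns of $\boldsymbol\xi$ by Gaussian columns one at a time. A second-order Taylor expansion at each replacement gives $|F(t)-F_0(t)|=O(sp\Delta)$ for all $t\le s$. Integrating $F'-F_0'$ over $[(1-1/w)s,s]$ and dividing by $Bps/w$ proves the claim. ∎

In the next lemma, $\sigma,w,B$ are fixed and $W\to\infty$. All estimates are uniform in $p\ge R\ge R_0$, in the cover, in the laws, and in the edge. The symbols $O_P$ and $o_P$ denote the corresponding uniform bounds in probability.

**Lemma 3.4.** *Under Assumptions 3.1–3.2, for every edge $(r,c)$ and $0\le k<T$,*

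$$
E^{k+1}_{r\to c}\le M\big((1-1/w)\bar s\big)+o(1),
\qquad
\bar s=\frac1{BG}\sum_{c'\in\partial r\setminus c}\Big[\sum_{r'\in\partial c'\setminus r}(\sigma^2+E^k_{r'\to c'})\Big]^{-1}.
$$

*Proof.* Write $\lambda=qW=\sqrt W$. The *record* of a pixel consists of its group, pilot flag, mask entries and noise variables. Records are independent across pixels and independent of the volume.

*Step 1: the incoming errors are weakly correlated.* Take $c'\in\partial r\setminus c$ and $r'\in\partial c'\setminus r$. The *branch* at $r'$ consists of the vertices reached from $r'$ by nonbacktracking paths of length at most $2k$ whose first step avoids $c'$. By induction on $k$, the error $\boldsymbol e_{r'}=\boldsymbol v_{r'}-\boldsymbol u^k_{r'\to c'}$ is a function of the following *branch data*:

- the slabs in the branch;
- the random draws made in (2.5) at these slabs;
- the records of the pixels whose group lies in the branch.

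Because the girth exceeds $4T$, the branches are disjoint and avoid $\{r\}\cup\partial r$.

Slabs in one copy are independent, since $J\ge\ell$. Two branches are thus dependent only because a pixel cannot belong to both. Let $X_i$ be the record of pixel $i$ if it belongs to the first branch, and a blank symbol otherwise. Define $Y_i$ likewise for the second branch. Each is nonblank with probability at most $1/J\le1/W$.

Take square-integrable $f(X_i)$ and $g(Y_i)$, and subtract constants so that both vanish at the blank symbol. Their product is zero, so their covariance is $-\mathbb Ef\,\mathbb Eg$. Cauchy–Schwarz gives $(\mathbb Ef)^2\le\mathbb Ef^2/W$, that is, $(\mathbb Ef)^2\le\operatorname{Var}f/(W-1)$, and the same holds for $g$. The maximal correlation of $X_i$ and $Y_i$ is therefore at most $1/(W-1)$.

Witsenhausen's theorem [20] states that, for independent pairs $(X_i,Y_i)$, the maximal correlation of the two sequences is the largest maximal correlation of a pair. Hence any square-integrable functions of the data of two distinct branches have correlation at most $1/(W-1)$ in absolute value, for every $p$.

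*Step 2: the interference is nearly homogeneous.* Let $\mathcal F_0$ be generated by all slabs and all branch data. Given $\mathcal F_0$, the pixels outside the branches have independent records. Their groups are uniform on the $G'$ remaining groups, where $G/G'=1+O(1/W)$.

Fix $c'$. For $i\in P_{c'}$, write $\rho_{c'\to r}(i)=\chi(i)+\omega(i)$ with

$$
\chi(i)=\langle\boldsymbol\phi_r(i),\boldsymbol v_r(i)+\sigma\boldsymbol\eta_r(i)\rangle,\qquad
\omega(i)=\sum_{r'\in\partial c'\setminus r}\langle\boldsymbol\phi_{r'}(i),\boldsymbol e_{r'}(i)+\sigma\boldsymbol\eta_{r'}(i)\rangle .
$$

Conditionally on $\mathcal F_0$ and $i\in P_{c'}$, the variable $\omega(i)$ is independent of $(\boldsymbol\phi_r(i),\boldsymbol\eta_r(i))$. Its mean and variance are

$$
\beta(i)=q\sum_{r'}\langle\mathbf 1,\boldsymbol e_{r'}(i)\rangle,\qquad
V(i)=q\sum_{r'}\big((1-q)\|\boldsymbol e_{r'}(i)\|^2+B\sigma^2\big).
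$$

These formulas define $\beta(i)$ and $V(i)$ at every pixel. The sums have between $W-1$ and $wW$ terms, and the errors have entries in $[-1,1]$. Thus $|\beta(i)|=O(\lambda)$ and $V(i)\asymp\lambda$, and the conditional fourth central moment of $\omega(i)$ is $O(\lambda^2)$.

The joint law of the slabs in one copy, the records and the random draws is invariant under lateral shifts, and the algorithm commutes with these shifts. Hence $\bar\beta=\mathbb E\beta(i)$ and $\bar V=\mathbb EV(i)$ do not depend on $i$, and

$$
\bar V=(1+O(q))\,qB\sum_{r'}(\sigma^2+E^k_{r'\to c'}).
\tag{3.3}
$$

By Step 1,

$$
\operatorname{Var}\beta(i)+\operatorname{Var}V(i)=O(q^2W)=O(1).
\tag{3.4}
$$

*Step 3: the pilots estimate the interference level.* The number of pilots in $P_{c'}$ is binomial with mean $pq/G\ge\lambda/2$, by (2.3) and $p\ge R$. It exceeds half its mean with probability $1-o(1)$. Given $\mathcal F_0$, each pixel is such a pilot with probability at most $q/G'$. By (3.4) and Markov's inequality, the pilot averages of $(\beta(i)-\bar\beta)^2$, $|V(i)-\bar V|$ and $\chi(i)^2$ are $O_P(1)$.

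Given $\mathcal F_0$ and this pilot set, the variables $\omega(i)-\beta(i)$ are independent and centered. By Chebyshev's inequality, their average is $O_P(1)$ and the average of their squares is $\bar V+O_P(\sqrt\lambda)$. Bounding cross terms by Cauchy–Schwarz, we obtain

$$
\hat\beta=\bar\beta+O_P(1),\qquad \hat V=\bar V+O_P(\sqrt\lambda).
$$

Together with (3.3), this shows that the number $s$ in (2.5) satisfies $s/\bar s=1+o_P(1)$. Note also that $\bar s=O(1/R)=o(1)$. With $\delta(i)=\beta(i)-\hat\beta$, we have $\max_i|\delta(i)|=O_P(\lambda)$, and hence

$$
\frac1p\sum_i\delta(i)^2=O_P(1),\quad
\frac1p\sum_i|\delta(i)|^3=O_P(\lambda),\quad
\frac1p\sum_i|V(i)-\hat V|=O_P(\sqrt\lambda).
\tag{3.5}
$$

*Step 4: the denoiser input.* Let $\mathcal F_1$ be generated by $\mathcal F_0$, the set of all pilots and their records. Write $\mathbb E_1$ for conditional expectation given $\mathcal F_1$. Call a pixel *free* if it is neither a pilot nor in a branch. The expected fraction of nonfree pixels is at most $q+1/W$.

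Given $\mathcal F_1$, the free pixels have independent records, and each belongs to $P_{c'}$ with probability $1/G'$. On that event, $\boldsymbol\phi_r(i)-q\mathbf 1$ has mean zero, covariance $q(1-q)I$ and third absolute moment $O(q)$. At a free pixel, therefore,

$$
\begin{aligned}
\mathbb E_1\boldsymbol h_{c'\to r}(i)&=\tfrac G{G'}\,s_{c'\to r}\,\boldsymbol v_r(i),\\
\mathbb E_1\boldsymbol h_{c'\to r}(i)\boldsymbol h_{c'\to r}(i)^\top
&=\tfrac G{G'}\,s_{c'\to r}\,\hat V^{-1}\big[V(i)I+O(1+\delta(i)^2)\big],\\
\mathbb E_1\|\boldsymbol h_{c'\to r}(i)\|^3
&=s_{c'\to r}\,\hat V^{-2}\,O\big(\lambda^{3/2}+|\delta(i)|^3\big).
\end{aligned}
$$

The arrays for different $c'$ have disjoint supports, so these moments add.

Put $\boldsymbol\xi=\boldsymbol h-s\boldsymbol v_r$. Given $\mathcal F_1$, both $s$ and $\boldsymbol v_r$ are fixed, and $\boldsymbol\xi$ has independent columns. We work on the event $s\le1$, which has probability $1-o(1)$. Subtracting $s\boldsymbol v_r$ changes the second moments by $O(s^2)$, and it adds $O(s^3)$ to the bounds on the third moments. A nonfree pixel has $\boldsymbol h(i)=0$ and contributes $O(s)$ to the sum defining $\Delta$. With (3.5), this gives $\Delta=o_P(1)$.

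Lemma 3.3 now shows that the conditional error per voxel of (2.5) is $\bar m(s;\boldsymbol v_r)+o_P(1)$. Since $0\le m\le1$ and $s/\bar s=1+o_P(1)$, we may replace $s$ by $\bar s$. All errors lie in $[0,1]$, so we may take expectations. Finally, $\mathbb E\bar m(\bar s;\boldsymbol v_r)\le M((1-1/w)\bar s)$ by Assumption 3.2. ∎

**Theorem 3.5.** *Fix $\sigma>0$, $\varepsilon\in(0,1)$, $B$ and $\ell$. One can choose $W$, and hence $R_0$, depending only on these parameters, such that the following holds. For all $p\ge R\ge R_0$, and all volumes and denoisers satisfying Assumptions 3.1–3.2, Algorithm 2.1 achieves*

$$
\mathrm{MSE}\le D_\varepsilon(R)+\varepsilon .
$$

*Proof.* Choose $W\ge1/\varepsilon$ so large that the $o(1)$ term in Lemma 3.4 is at most $1/(2w)$. Let $D_*\in[0,1]$ minimize $U$, and put

$$
\theta=1-3\kappa/w>0,\qquad f(S)=\min\{1,\,M(\theta S/R)+1/w\}.
$$

We compare the errors with a scalar recursion. Set $E^k_n=D_*$ for $n\le0$ and all $k$, and $E^0_n=1$ for $n\ge1$. For $n\ge1$, define

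$$
\bar E^k_a=\frac1w\sum_{n'=a-w+1}^{a}E^k_{n'},\qquad
S^k_n=\frac1w\sum_{a=n}^{n+w-1}\frac1{\sigma^2+\bar E^k_a},\qquad
E^{k+1}_n=\max\{D_*,f(S^k_{\min\{n,L\}})\}.
$$

By induction, $E^k_n$ is nondecreasing in $n$ and nonincreasing in $k$. Also, $(1+\sigma^2)^{-1}\le S^k_n\le\sigma^{-2}$.

We claim that $E^k_{r\to c}\le E^k_n$ whenever $r$ has position $n$ and $k\le T$. This is clear for $k=0$. If it holds at step $k$, then (2.3) gives

$$
R\bar s\ge\Big(1-\frac1w\Big)\Big(S^k_n-\frac1{w\sigma^2}\Big)\ge\Big(1-\frac1w\Big)\Big(1-\frac\kappa w\Big)S^k_n ,
$$

where the subtracted term accounts for the omitted group $c$. Hence $(1-1/w)\bar s\ge\theta S^k_n/R$, and Lemma 3.4 proves the claim at step $k+1$.

The sum $\sum_{n=1}^LE^k_n$ can decrease by at most $L$ in total. There is thus a $k<T$ with $E^k_n-E^{k+1}_n\le L/T=1/w$ for all $n$. Fix this $k$, put $D=E^{k+1}_L$, and omit the superscript $k$. Every measured slab has final error at most $D$, and the blocked slabs add at most $\varepsilon$. It remains to show that $D\le D_\varepsilon(R)$. This is immediate if $D=D_*$, so suppose that $D=f(S_L)>D_*$.

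Exchanging finite sums gives

$$
\sum_a\frac{\bar E_a-\bar E_{a-1}}{\sigma^2+\bar E_a}=\sum_{n=1}^L(E_n-E_{n-1})S_n .
\tag{3.6}
$$

The numbers $\bar E_a$ increase from $D_*$ to $E_L\ge D$ in steps of at most $1/w$. The left side of (3.6) is a Riemann sum of a monotone function with values in $[0,\sigma^{-2}]$, so it is at least

$$
\log\frac{\sigma^2+D}{\sigma^2+D_*}-\frac1{w\sigma^2}.
$$

For the right side, redefine $S_{L+1}=0$. Summation by parts turns it into $\sum_{n=1}^L(E_n-D_*)(S_n-S_{n+1})$. Let

$$
\varphi(S)=\big(\min\{M(S/R),D\}-D_*\big)_+\in[0,1],
\qquad\text{so that}\qquad
\int_0^\infty\varphi=2R\,[H(D_*)-H(D)].
$$

For $S\in(S_{n+1},S_n]$ we have $f(S_n)\le\min\{f(S),D\}$. Consequently,

$$
E_n-D_*\le(f(S_n)-D_*)_++1/w\le\varphi(\theta S)+2/w .
$$

The right side of (3.6) is therefore at most

$$
\int_0^{\sigma^{-2}}\Big(\varphi(\theta S)+\frac2w\Big)dS
\le\theta\int_0^\infty\varphi(\theta S)\,dS+\frac{1-\theta+2/w}{\sigma^2}
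=2R\,[H(D_*)-H(D)]+\frac{3\kappa+2}{w\sigma^2}.
$$

Combining the two bounds gives $2U(D)-2U(D_*)\le3(\kappa+1)(\kappa-1)/w\le\varepsilon$. Thus $D\le D_\varepsilon(R)$. ∎

We now compare this guarantee with every other use of the camera. Competing masks may be real-valued, random and adapted to $\mu$, and competing decoders have no computational restriction. In the matched case, $M$ extends continuously to $s=0$, where it equals the variance per voxel, and $M(s)\le1/s$.

**Lemma 3.6.** *Consider the matched case with independent slabs. Suppose that some masks and decoder achieve $\mathrm{MSE}=D'$ in (2.1) at compression ratio $R'$. Then, for every $s\ge0$,*

$$
R'\int_s^\infty(M(t)-D')_+\,dt\le\log\Big(1+\frac{BM(s)}{\sigma^2}\Big).
\tag{3.7}
$$

*Proof.* First fix the masks. Let $\boldsymbol Y_t=t\boldsymbol v+\boldsymbol Z_t$, where $\boldsymbol Z$ is an independent standard Brownian motion. The I-MMSE identity [18] states that $\frac d{dt}I(\boldsymbol v;\boldsymbol Y_t)=\frac12\mathbb E\|\boldsymbol v-\mathbb E[\boldsymbol v\mid\boldsymbol Y_t]\|^2$. For $t>s$, this identity and the chain rule give

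$$
\frac{R'p}2\int_s^tM=I(\boldsymbol v;\boldsymbol Y_t\mid\boldsymbol Y_s)
\le I(\boldsymbol v;\boldsymbol b\mid\boldsymbol Y_s)+I(\boldsymbol v;\boldsymbol Y_t-\boldsymbol Y_s\mid\boldsymbol Y_s,\boldsymbol b).
$$

The last term is at most the expected relative entropy between the Gaussian laws with covariance $(t-s)I$ and means $(t-s)\boldsymbol v$ and $(t-s)\hat{\boldsymbol v}$. This equals $R'p(t-s)D'/2$.

The errors $\boldsymbol e_r=\boldsymbol v_r-\mathbb E[\boldsymbol v_r\mid\boldsymbol Y_s]$ are independent and centered. Stationarity gives $\mathbb E\|\boldsymbol e_r(i)\|^2=BM(s)$, so

$$
\mathbb E\Big(\sum_r\langle\boldsymbol\phi_r(i),\boldsymbol e_r(i)\rangle\Big)^2\le BM(s)\sum_r\|\boldsymbol\phi_r(i)\|^2 .
$$

The noise at pixel $i$ has variance $\sigma^2\sum_r\|\boldsymbol\phi_r(i)\|^2$, and pixels with zero masks can be discarded. The Gaussian maximum-entropy bound yields

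$$
I(\boldsymbol v;\boldsymbol b\mid\boldsymbol Y_s)\le\frac p2\log\big(1+BM(s)/\sigma^2\big).
\tag{3.8}
$$

Hence $R'\int_s^t(M-D')\le\log(1+BM(s)/\sigma^2)$. This inequality is affine in $D'$, so it also holds for random masks. Since $M$ is nonincreasing, taking the supremum over $t$ gives (3.7). ∎

**Theorem 3.7.** *Consider the matched case with independent slabs, and let $\varepsilon\le\min\{1/20,\sigma^2\}$. Suppose that some masks and decoder achieve $\mathrm{MSE}\le A\sigma^2$ at compression ratio $R'$. Let $0<\tau<1$. Then, for $R_0\le R\le\min\{\tau R',p\}$, the construction of Theorem 3.5 achieves*

$$
\mathrm{MSE}\le\big[5B(1+A)\big]^{1/(1-\tau)}\,\sigma^2 .
$$

The factor multiplying $\sigma^2$ does not depend on $\sigma$, $p$ or $\mu$, and $\tau$ may be arbitrarily close to one.

*Proof.* Let $D=D_\varepsilon(R)$, and let $D'\le A\sigma^2$ be the competing error. Theorem 3.5 gives $\mathrm{MSE}\le\sigma^2(1+D/\sigma^2)$, so we may assume that $D>D'$.

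Put $D_1=2D+\sigma^2$ and $s_1=\min\{s\ge0:M(s)\le D_1\}$. Since $M>D_1$ on $[0,s_1)$ and $U(D)\le U(D_1)+\varepsilon$,

$$
Rs_1(D+\sigma^2)\le2R\,[H(D)-H(D_1)]\le\log2+2\varepsilon .
$$

Splitting the integral at $s_1$ and applying Lemma 3.6, we obtain

$$
\begin{aligned}
2R\,[H(D')-H(D)]&\le Rs_1D+R\int_{s_1}^\infty(M-D')_+\\
&\le\log2+2\varepsilon+\tau\log\big(2B(1+D/\sigma^2)\big).
\end{aligned}
$$

On the other hand, $U(D)\le U(D')+\varepsilon$ implies

$$
\log(1+D/\sigma^2)\le\log(1+A)+2R\,[H(D')-H(D)]+2\varepsilon .
$$

Therefore $(1+D/\sigma^2)^{1-\tau}\le4e^{4\varepsilon}B(1+A)\le5B(1+A)$. ∎

**Remark 3.8.** For priors with independent entries, (3.1) is a form of the replica-symmetric potential. Its global minimizer, when unique, gives the Bayes-optimal error for a dense Gaussian matrix [21, 22]. Uncoupled message passing can stop at a different stationary point. Theorem 3.5 reaches the global minimum with diagonal binary masks and arbitrary stationary image laws.

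**Remark 3.9.** There are four restrictions.

- The girth requirement makes $R_0$ at least exponential in $T$. We make no claim for the ratios used in [1].
- The denoiser must be a posterior mean also on the sparse inputs in (2.5). Accuracy of a trained network on Gaussian noise alone does not imply this.
- The masks block most of the light. A fixed read noise, which (2.1) omits, would penalize them.
- Theorem 3.7 concerns independent slabs and errors of the order of the noise variance. It does not identify the best possible error at every ratio.

## 4. Compression Ratio and Mask Choice

Throughout this section the denoiser is matched.

### 4.1. Effect of the compression ratio

We first express the guarantee in the rate–distortion terms of [4, 5].

**Corollary 4.1.** *In the setting of Theorem 3.5, suppose that $\boldsymbol x\sim\mu$ has a description $\hat{\boldsymbol x}$ with $I(\boldsymbol x;\hat{\boldsymbol x})\le Bp\,\mathsf r$ and $\mathbb E\|\boldsymbol x-\hat{\boldsymbol x}\|^2\le BpD_0$. Then*

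$$
\mathrm{MSE}\le e^{2R\mathsf r+2\varepsilon}(\sigma^2+D_0)-\sigma^2+\varepsilon .
$$

*Proof.* Apply the chain rule and the relative entropy bound from the proof of Lemma 3.6 to one slab, with $\hat{\boldsymbol x}$ in place of $\boldsymbol b$. This gives $\frac12\int_0^tM\le\mathsf r+tD_0/2$ for all $t$, so $H(D_0)\le\mathsf r$. Now use $\frac12\log(1+D_\varepsilon/\sigma^2)\le U(D_0)+\varepsilon$ and Theorem 3.5. ∎

This bound remains informative for $R\mathsf r$ up to about $\frac12\log(1/(\sigma^2+D_0))$. The bounds of [4, 5] need $R\mathsf r$ below a constant, although they hold for every $R$ and for individual signals.

For a prior with $d$ degrees of freedom per voxel, the transition occurs at $R=1/d$.

**Corollary 4.2.** *Let $\sigma\le1$ and $\varepsilon\le\min\{1/20,\sigma^2\}$. Suppose that the slabs are independent and that $|2H(D)-d\log(1/D)|\le\Gamma d$ for $\sigma^2\le D\le1$.*

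*(a) If $p\ge R\ge R_0$ and $Rd\le\tau<1$, Algorithm 2.1 has $\mathrm{MSE}\le2(3e^{2\Gamma})^{1/(1-\tau)}\sigma^2$.*

*(b) At any ratio $R$, all masks and decoders satisfy $\max\{\mathrm{MSE},\sigma^2\}\ge e^{-\Gamma}(1+B/\sigma^2)^{-1/(Rd)}$.*

*Proof.* The assumed lower bound on $H$ holds trivially for $D>1$. If $D=D_\varepsilon(R)\ge\sigma^2$, then $U(D)\le U(\sigma^2)+\varepsilon$ gives

$$
\log\frac D{2\sigma^2}\le\tau\log\frac D{\sigma^2}+2\Gamma+2\varepsilon .
$$

Part (a) follows from Theorem 3.5. For (b), take $s=0$ in (3.7) and use that $H$ is nonincreasing. ∎

For fixed $Rd>1$, the bound in (b) is much larger than $\sigma^2$ when $\sigma$ is small.

### 4.2. Effect of the masks

We finish with a family of priors for which the threshold is exact at every noise level. Let $B=1$, fix $\alpha>0$, and draw $Q=\lceil e^{\alpha p/R}\rceil$ independent uniform *codewords* from $\{0,1\}^p$. Let $\mu$ be the law of a uniformly chosen shift of a uniformly chosen codeword. The slices are independent draws from $\mu$, so specifying them takes about $\alpha$ nats per detector pixel. The MSE is also averaged over the codewords. Put

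$$
C_\sigma=\frac12\log\Big(1+\frac1{4\sigma^2}\Big).
$$

A *denoiser-based algorithm* knows the masks and measurements, but accesses $\mu$ only through adaptive calls to $\mathcal K_s(\boldsymbol y)$. Its other computations are unrestricted. A call has *precision* $\pi$ if independent $N(0,\pi^2)$ noise is added to each entry of the answer.

**Theorem 4.3.** *Let $p\to\infty$ with $R$ fixed.*

*(a) If $\alpha<C_\sigma$ and $\varepsilon'>0$, then for sufficiently small $\varepsilon$ and all sufficiently large $R$, the construction of Section 2 has $\limsup\mathrm{MSE}\le\varepsilon'$. This remains true for calls of any precision $\pi=o(1)$, if the answers are clipped to $[0,1]$.*

*(b) If $\alpha>C_\sigma$ and $R>8\alpha$, all masks and decoders have $\liminf\mathrm{MSE}\ge(1-C_\sigma/\alpha)/16$.*

*(c) Suppose that $\alpha>1$ and that the mask entries are i.i.d. Bernoulli variables of any density, independent of the codewords. Put $\gamma=(\alpha-1)/(10R)$. Every denoiser-based algorithm making at most $e^{\gamma p}$ calls of precision $e^{-2\gamma p}$ has*

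$$
\liminf\mathrm{MSE}\ge\frac14\Big(1-\frac1R\Big).
$$

The constant estimate $\frac12$ has error $\frac14$. Thus, for $1<\alpha<C_\sigma$ and large $R$, independent masks allow almost no recovery, while the coupled masks allow almost exact recovery. The ratio $C_\sigma$ between the two limits on $\alpha$ is unbounded as $\sigma\to0$.

*Proof.* We begin with a separation property for $R>8\alpha$. With probability $1-o(1)$, a draw from $\mu$ is at Hamming distance at least $p/4$ from each of the other $pQ-1$ shifted codewords. For shifts of other codewords, Hoeffding's inequality bounds the failure probability by $pQe^{-p/8}$. The distance to a nonzero shift of the draw itself has mean $p/2$ and changes by at most two when one bit changes. McDiarmid's inequality bounds that failure probability by $pe^{-p/32}$.

*(a)* Choose $\alpha<\alpha'<C_\sigma$ and put $s_0=8\alpha'/R$. A uniform bit in Gaussian noise of variance $1/s_0$ has mutual information $(1+o(1))s_0/8$ as $R\to\infty$. This exceeds $\alpha/R$ for large $R$.

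Consider maximum-likelihood decoding of a draw from $\mu$ at this noise level. Each shift of another codeword is uniform and independent of the draw and the noise. Shannon's random coding argument [23] shows that the probability of selecting any of them tends to zero. By the separation property, the probability of selecting another shift of the correct codeword is at most $pe^{-s_0p/32}+o(1)$. Hence $m(s_0)\to0$ in probability over the codewords.

For $\varepsilon\le1/4$, Assumption 3.2 therefore holds with probability $1-o(1)$ for the function $M$ equal to $1/4$ on $(0,s_0)$ and to $\varepsilon$ on $[s_0,\infty)$. For this $M$, we have $U(D)=\infty$ when $D<\varepsilon$, and otherwise

$$
U(D)=\alpha'(1-4D)_++\tfrac12\log(1+D/\sigma^2)\ge\alpha'+(C_\sigma-\alpha')\min\{4D,1\},
$$

by concavity of the logarithm. Since $U(\varepsilon)\le\alpha'+\varepsilon/(2\sigma^2)$, we obtain

$$
\min\{4D_\varepsilon,1\}\le\kappa\varepsilon/(C_\sigma-\alpha').
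$$

Theorem 3.5 proves the first assertion. Perturbing and clipping the answers preserves the independence and shift invariance used in Lemma 3.4. It adds $O(\pi)$ to the conclusion of that lemma, which the unused margin $1/(2w)$ in Theorem 3.5 absorbs.

*(b)* Decode each slice to the shifted codeword nearest to its estimate. Under separation, this is correct whenever the squared error is below $p/16$. By Markov's inequality, the average error probability is at most $16\,\mathrm{MSE}+o(1)$. Given the codewords and masks, (3.8) with $s=0$ and $M(0)\le1/4$ yields $I(\boldsymbol v;\boldsymbol b)\le pC_\sigma$. Fano's inequality, summed over the independent slices, gives $\alpha(1-16\,\mathrm{MSE})\le C_\sigma+o(1)$.

*(c)* The slices use distinct codewords with probability at least $1-R^2/Q$, and we condition on this event. The slices are then independent uniform images, independent of the other $Q-R$ codewords, which we call *decoys*. Let $\mathcal K^0_s$ be the denoiser built from the shifted decoys alone. The *ideal run* is the run of the algorithm with $\mathcal K^0$ in place of $\mathcal K$. Given $(\boldsymbol b,\boldsymbol\phi)$, it is independent of $\boldsymbol v$.

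Put $\psi_r(i)=\mathbb E[2v_r(i)-1\mid\boldsymbol b,\boldsymbol\phi]$. Suppose that $n\ge1$ mirrors are open at pixel $i$ and that their noiseless sum $Z$ is revealed. The conditional mean of $2v_r(i)-1$ is then $2Z/n-1$ for an open slice, with second moment $1/n$, and it is zero for a closed slice. Jensen's inequality gives $\sum_r\mathbb E\psi_r(i)^2\le1$. By symmetry among the slices,

$$
\mathbb E\psi_r(i)^2\le1/R .
\tag{4.1}
$$

The ideal run therefore has $\mathrm{MSE}\ge\frac14(1-1/R)$. We may clip all outputs to $[0,1]$, so it suffices to couple the two runs to agree with probability $1-o(1)$.

Let $\varrho=e^{-(\alpha/R-5\gamma)p}$. Halfspaces cut out only $2^{O(p^2)}$ subsets of the cube $\{0,1\}^p$ [24], and $\varrho Q\ge e^{5\gamma p}$. By Chernoff's inequality and a union bound, the following event has probability $1-o(1)$: every halfspace containing at least a fraction $\varrho$ of the cube contains at least $e^{5\gamma p}/4$ decoys.

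For a query $(\boldsymbol y,s)$, call $\boldsymbol x\in\{0,1\}^p$ *exceptional* if the set

$$
\{\boldsymbol x'\in\{0,1\}^p:\ \|\boldsymbol y-\boldsymbol x'\|\le\|\boldsymbol y-\boldsymbol x\|\}
$$

occupies less than a fraction $\varrho$ of the cube. Considering the farthest exceptional point shows that the exceptional points also occupy less than a fraction $\varrho$. The displayed set is cut out by a halfspace, because $\|\boldsymbol x'\|^2$ is linear on the cube. On the event above, a nonexceptional point thus has weight in (2.2) at most $4e^{-5\gamma p}$ times the total weight of the decoys. If none of the $Rp$ shifts of the true slices is exceptional, then

$$
\|\mathcal K_s(\boldsymbol y)-\mathcal K^0_s(\boldsymbol y)\|\le4Rp^{3/2}e^{-5\gamma p}.
\tag{4.2}
$$

Let $\mathcal X$ consist of all shifts of all points that are exceptional for some query of the ideal run. Then

$$
2^{-p}|\mathcal X|\le pe^{\gamma p}\varrho=pe^{-(1/R+4\gamma)p}.
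$$

The posterior law of $\boldsymbol v_r$ given $(\boldsymbol b,\boldsymbol\phi)$ is a product over independent pixels. By (4.1), its density $\Pi$ with respect to the uniform law satisfies

$$
\mathbb E\,2^{-p}\sum_{\boldsymbol x}\Pi(\boldsymbol x)^2=\prod_i\big(1+\mathbb E\psi_r(i)^2\big)\le e^{p/R}.
$$

Conditional independence and Cauchy–Schwarz now give $\mathbb P(\boldsymbol v_r\in\mathcal X)\le\sqrt p\,e^{-2\gamma p}$.

Hence, with probability $1-o(1)$, every query of the ideal run satisfies (4.2). At such a query, the laws of the two noisy answers differ by at most $4Rp^{3/2}e^{-3\gamma p}$ in total variation. Couple the answers maximally, one call at a time. The runs then differ with probability at most $o(1)+4Rp^{3/2}e^{-2\gamma p}=o(1)$. ∎

## 5. Conclusion and future work

At large compression ratios, and for independent slabs, restricting the masks to binary patterns and the decoder to denoiser calls costs an arbitrarily small fraction of the optimal ratio for noise-limited recovery. The attained error is bounded through the Gaussian denoising curve by (3.1). The mask design is essential, since independent Bernoulli masks can lose an unbounded factor for every efficient denoiser-based algorithm.

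The most useful next step would be to remove the girth requirement and obtain guarantees at moderate $R$. Other open questions are the effect of read noise, the extension to denoisers that are not posterior means, and optimality when neighboring slabs or successive cardiac phases are dependent.
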